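\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Minimal realization of dynamical structure functions with simple poles and no zeros: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamical structure function $[Q,P]$ of a linear network records how its $p$ measured states depend on each other and on the inputs. Yuan, Stan, Warnick and Gon\c{c}alves determined how many hidden states are needed to realize it when $[I-Q~~P]$ has simple poles and no zeros. In that case the self-loops at the measured states can be taken constant. If the $l$ poles have rank-one residues, the minimal order is $p+l-\phi$, where $\phi$ is the largest number of residues whose sets of nonzero rows are pairwise disjoint. This paper proves their theorem by comparing the dimensions of two spaces of polynomial vectors, using polynomial division and Lagrange interpolation. The theorem holds for complex realizations, and for real realizations when the poles are real. With rank-one residues, the same comparison also gives the minimal real order when some poles are not real.
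\end{abstract}

\section{Introduction}

In most networks only some of the states can be measured. A model built from such measurements must account for the remaining, hidden, states, and it is natural to ask how few of them will do. The transfer function does not settle this question, because its smallest realization may connect the measured states in the wrong way.

Gon\c{c}alves and Warnick \cite{GW} introduced the dynamical structure function $[Q,P]$ to keep track of these connections, and its estimation from noisy data is studied in \cite{robust}. The question then becomes that of finding a realization of $[Q,P]$ of least order. The difficulty is that $[Q,P]$ does not determine the diagonal transfer matrix $R(s)$ of self-loops at the measured states, so one must minimize over all such matrices, of every degree.

Yuan, Stan, Warnick and Gon\c{c}alves \cite{YSWG} solved this problem when $[I-Q~~P]$ has simple poles and no zeros. Related conference and journal treatments are \cite{CDC,TCNS}. The argument in \cite{YSWG} has two parts. First, a constant $R$ is shown to suffice by weighing, one diagonal entry at a time, the poles that $R$ creates against those it can remove \cite[Proposition~2]{YSWG}. Second, the removable poles are identified by an observability test on a cascade of two realizations, which leads to the order $p+l-\phi$ \cite[Step~2 and Appendix]{YSWG}. Yuan, Glover and Gon\c{c}alves \cite{YGG} extend the cascade analysis to systems with zeros, and recover this result as a special case. These two papers are our points of comparison.

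Here both parts follow from one inequality, Proposition~\ref{prop:lower}. Given any realization, choose any zero $r_j$ of $s-R_{jj}(s)$ for each $j$. Under the same hypotheses, the constant matrix $\diag\{r_j\}$ then needs no more hidden states than the given realization. The proof treats all diagonal entries at once and never asks which poles a nonconstant $R$ cancels. It uses no McMillan degrees, cascades, or controllability and observability tests, and a pole at the origin needs no special treatment.

The theorem itself is due to the authors of \cite{YSWG}, and the tools are classical. The realization we construct is Gilbert's \cite{gilbert}. Reading a state dimension as a codimension in a space of polynomial vectors goes back to Kalman \cite{KFA} and Fuhrmann \cite{fuhrmann}. Comparing such spaces through a proper matrix with proper inverse is familiar from the algebraic theory of feedback \cite{HH}. Our contribution is the short argument that these ideas give for the present problem.

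Section~\ref{sec:model} fixes the notation. Section~\ref{sec:main} contains the proof and the resulting algorithm. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes. Real realizations with nonreal poles are treated in the Appendix.

\section{System Model}\label{sec:model}

Consider a system with $p$ measured states $y$, $h\ge0$ hidden states $z$, and inputs $u$:
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}y\\ z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u .
\end{equation}
Its order is $p+h$. Eliminating $z$ in the Laplace domain gives $sY=WY+VU$, where
\[
[W~~V]=[A_{11}~~B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}~~B_2].
\]

\begin{definition}
The \emph{self-loop matrix} of \eqref{eq:sys} is $R=\diag\{W_{11},\dots,W_{pp}\}$. The \emph{dynamical structure function} of \eqref{eq:sys} is $[Q,P]$, where
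\[
Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V .
\]
A system is a \emph{realization consistent with} a given $[Q,P]$ if this is its dynamical structure function. It is \emph{$[Q,P]$ minimal} if no consistent realization has smaller order.
\end{definition}

The matrix $R$ is proper, $Q$ and $P$ are strictly proper, and $Q$ has zero diagonal. From now on we fix such a pair $[Q,P]$ and write
\[
M=[I-Q~~P].
\]

\begin{proposition}\label{prop:consistent}
The system \eqref{eq:sys} is consistent with $[Q,P]$ and has the diagonal matrix $R$ as its self-loop matrix if and only if
\begin{equation}\label{eq:basic}
(sI-R)M=[sI-A_{11}~~B_1]+A_{12}(sI-A_{22})^{-1}[-A_{21}~~B_2].
\end{equation}
\end{proposition}
\begin{IEEEproof}
The right side is $[sI-W~~V]$. Since $I-Q$ has unit diagonal, \eqref{eq:basic} forces $R_{jj}=W_{jj}$ for all $j$. It is then a rearrangement of the definitions of $Q$ and $P$.
\end{IEEEproof}

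Zeros are understood in the standard Smith--McMillan sense \cite[Section~6.5]{kailath}. Since $M(\infty)=[I~~0]$, the matrix $M$ has normal rank $p$. Its Smith--McMillan form is
\[
M=U_1\,[\,\diag\{\epsilon_j/\psi_j\}~~0\,]\,U_2 ,
\]
where $U_1,U_2$ are polynomial matrices with polynomial inverses and $\epsilon_j,\psi_j$ are coprime monic polynomials. The \emph{zeros} of $M$ are the roots of the $\epsilon_j$.

\section{Construction of a $[Q,P]$ minimal realization}\label{sec:main}

We make the two assumptions of \cite{YSWG}:
\begin{enumerate}
\item[(A.1)] the entries of $M$ have only simple poles;
\item[(A.2)] $M$ has no zeros.
\end{enumerate}
By (A.1) there are distinct $\lambda_1,\dots,\lambda_l$ and nonzero constant matrices $K_i$ with
\begin{equation}\label{eq:pf}
M=[I~~0]+\sum_{i=1}^{l}\frac{K_i}{s-\lambda_i}.
\end{equation}
Realizations have entries in a field $\mathbb F$. Either $\mathbb F=\mathbb R$ and the $\lambda_i$ and $K_i$ are real, as in \cite[Step~1]{YSWG}, or $\mathbb F=\mathbb C$ and they are arbitrary. For a \emph{constant} diagonal matrix $R$, put
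\[
\delta(R)=\sum_{i=1}^{l}\rank\big((\lambda_iI-R)K_i\big).
\]

Assumption (A.2) will be used in the following form.

\begin{lemma}\label{lem:zeros}
$M$ has no zeros if and only if every rational row vector $v$ for which $vM$ is polynomial is itself polynomial.
\end{lemma}
\begin{IEEEproof}
Put $x=vU_1$. Then $v$ is polynomial exactly when $x$ is, and $vM$ is polynomial exactly when every $x_j\epsilon_j/\psi_j$ is. If all $\epsilon_j=1$, the latter condition makes each $x_j$ a polynomial multiple of $\psi_j$. If some $\epsilon_j\ne1$, the vector $x$ whose only nonzero entry is $x_j=\psi_j/\epsilon_j$ gives a counterexample.
\end{IEEEproof}

The upper bound is a partial fraction expansion.

\begin{proposition}\label{prop:upper}
Assume (A.1). Every constant diagonal matrix $R$ over $\mathbb F$ is the self-loop matrix of a consistent realization over $\mathbb F$ with $\delta(R)$ hidden states.
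\end{proposition}
\begin{IEEEproof}
By \eqref{eq:pf},
\begin{equation}\label{eq:pfR}
(sI-R)M=[sI-R~~0]+\sum_{i=1}^lK_i+\sum_{i=1}^l\frac{(\lambda_iI-R)K_i}{s-\lambda_i}.
\end{equation}
Factor $(\lambda_iI-R)K_i=L_iN_i$ over $\mathbb F$, with inner dimension equal to its rank $n_i$. Then \eqref{eq:pfR} is \eqref{eq:basic} with
\begin{equation}\label{eq:gilbert}
\begin{aligned}
[-A_{11}~~B_1]&=[-R~~0]+\textstyle\sum_iK_i, & A_{12}&=[L_1~\cdots~L_l],\\
[-A_{21}~~B_2]&=[N_1^T~\cdots~N_l^T]^T, & A_{22}&=\diag\{\lambda_iI_{n_i}\}.
\end{aligned}
\end{equation}
The number of hidden states is $\sum_in_i=\delta(R)$.
\end{IEEEproof}

For the lower bound, note that when $R$ is proper, the numerator of $s-R_{jj}(s)$ in lowest terms has degree one more than the denominator. So this function has at least one zero in $\mathbb C$.

\begin{proposition}\label{prop:lower}
Assume (A.1) and (A.2). Take any consistent realization, real or complex, with $h$ hidden states and self-loop matrix $R(s)$. For each $j$ let $r_j$ be any zero of $s-R_{jj}(s)$, and put $R^*=\diag\{r_1,\dots,r_p\}$. Then $h\ge\delta(R^*)$.
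\end{proposition}
\begin{IEEEproof}
Let $\Pi$ be the $pl$-dimensional space of row vectors of $p$ complex polynomials of degree less than $l$. Define the subspaces
\begin{align*}
\mathcal N&=\{t\in\Pi:\ t(sI-R)M\text{ is polynomial}\},\\
\mathcal N^*&=\{w\in\Pi:\ w(sI-R^*)M\text{ is polynomial}\}.
\end{align*}
We prove the three relations
\[
pl-h\ \le\ \dim\mathcal N\ \le\ \dim\mathcal N^*\ =\ pl-\delta(R^*).
\]

(i) Write $t=\sum_kt_ks^k$ with constant rows $t_k$. Since $sI-A_{22}$ divides $s^kI-A_{22}^k$,
\begin{equation}\label{eq:division}
tA_{12}(sI-A_{22})^{-1}=\text{polynomial}+\Big(\sum_kt_kA_{12}A_{22}^k\Big)(sI-A_{22})^{-1}.
\end{equation}
By \eqref{eq:basic}, every $t\in\Pi$ that satisfies the $h$ linear equations $\sum_kt_kA_{12}A_{22}^k=0$ therefore lies in $\mathcal N$.

(ii) Let $t\in\mathcal N$. By Lemma~\ref{lem:zeros}, $t(sI-R)$ is polynomial. Its $j$th entry $t[j](s)\,(s-R_{jj}(s))$ has degree at most $l$, because $R$ is proper, and it vanishes at $r_j$. Hence
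\[
t(sI-R)=w(sI-R^*)\quad\text{for some }w\in\Pi ,
\]
and $w\in\mathcal N^*$ because $t\in\mathcal N$. The map $t\mapsto w$ is linear and injective.

(iii) By \eqref{eq:pfR}, a vector $w\in\Pi$ lies in $\mathcal N^*$ exactly when $w(\lambda_i)(\lambda_iI-R^*)K_i=0$ for every $i$. By Lagrange interpolation, $w\mapsto(w(\lambda_1),\dots,w(\lambda_l))$ is an isomorphism from $\Pi$ onto $(\mathbb C^{1\times p})^l$. These conditions therefore define a subspace of codimension $\delta(R^*)$.
\end{IEEEproof}

Let $S_i\subseteq\{1,\dots,p\}$ be the set of nonzero rows of $K_i$. Let $\phi$ be the largest size of an index set $\Phi\subseteq\{1,\dots,l\}$ such that the sets $S_i$, $i\in\Phi$, are pairwise disjoint.

\begin{theorem}[Yuan, Stan, Warnick and Gon\c{c}alves]\label{thm:main}
Assume (A.1) and (A.2). Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ with $[Q,P]$ and its poles real.
\begin{enumerate}
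\item[(a)] Some $[Q,P]$ minimal realization over $\mathbb F$ has a constant self-loop matrix. The minimal order is $p+\min_R\delta(R)$, where $R$ ranges over the constant diagonal matrices over $\mathbb F$.
\item[(b)] If every $K_i$ has rank one, as in \cite{YSWG}, the minimal order is $p+l-\phi$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $R=\diag\{r_j\}$, the rank of $(\lambda_iI-R)K_i$ is the rank of $K_i$ after deleting the rows $j$ with $r_j=\lambda_i$.

(a) For $\mathbb F=\mathbb C$, combine Propositions~\ref{prop:upper} and~\ref{prop:lower}. For $\mathbb F=\mathbb R$, also replace each nonreal $r_j$ in Proposition~\ref{prop:lower} by $0$. A nonreal $r_j$ deletes no row, so this does not increase $\delta(R^*)$.

(b) Say that $R$ \emph{cancels} $\lambda_i$ if $r_j=\lambda_i$ for all $j\in S_i$. Then $\delta(R)$ is $l$ minus the number of cancelled poles. As the $\lambda_i$ are distinct, the cancelled poles have pairwise disjoint sets $S_i$. Conversely, poles with pairwise disjoint sets $S_i$ are all cancelled by putting $r_j=\lambda_i$ for $j\in S_i$. Thus $\min_R\delta(R)=l-\phi$.
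\end{IEEEproof}

In case (b) the proof carries out the three steps of the algorithm in \cite{YSWG}.

\noindent{\em {\bf Step 1:} Expand $M$ in partial fractions.}\\
Compute the $\lambda_i$ and $K_i$ in \eqref{eq:pf}, and read off the sets $S_i$.

\noindent{\em {\bf Step 2:} Select the poles to cancel.}\\
Join $i$ and $i'$ by an edge when $S_i\cap S_{i'}=\emptyset$, and take for $\Phi$ a maximum clique of this graph.

\noindent{\em {\bf Step 3:} Build the realization.}\\
Put $r_j=\lambda_i$ for $j\in S_i$, $i\in\Phi$, choose the other $r_j\in\mathbb F$ freely, and apply \eqref{eq:gilbert}.

\begin{remark}\label{rem:orth}
Write $K_i=E_iF_i$ with $E_i$ a column, so that $S_i$ is the support of $E_i$. In \cite{YSWG}, $\phi$ is described as the largest number of mutually orthogonal $E_i$. (The residues there are those of $[sQ~~sP]$, which give the same $E_i$ up to scaling.) Orthogonality must be read as orthogonality of the zero--one patterns, that is, disjointness of supports. This is what the argument in \cite{YSWG} uses, and it is how \cite[Section~4.3]{YGG} states the condition. With the Euclidean reading the formula is false, as Example~\ref{ex:orth} shows.
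\end{remark}

\begin{remark}
Over $\mathbb C$, a constant self-loop matrix is optimal under (A.2) alone. Choose $R^*$ as in Proposition~\ref{prop:lower}. Let $\hat C(sI-\hat A)^{-1}\hat B$ be a controllable and observable realization, of order $\hat h$, of the strictly proper part of $(sI-R^*)M$. By Proposition~\ref{prop:consistent} it gives a consistent realization with $\hat h$ hidden states and self-loop matrix $R^*$. Define $\Pi$ with the degree bound $\hat h$ in place of $l$. Parts (i) and (ii) of the proof are unaffected. By the identity \eqref{eq:division} and controllability, $\mathcal N^*$ is defined by $\sum_kw_k\hat C\hat A^k=0$. By observability these $\hat h$ equations are independent. Hence $h\ge\hat h$.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\begin{example}
The example in \cite[Section~IV]{YSWG} is
\[
[Q~|~P]=\left[\begin{array}{ccc|c}
0&\frac1{s+2}&\frac1{s+3}&\frac1{s+4}\\
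\frac1{s+1}&0&\frac1{s+3}&\frac1{s+4}\\
\frac1{s+1}&\frac1{s+2}&0&\frac1{s+4}
\end{array}\right].
\]
To check (A.2), suppose that $vM$ is polynomial. The last column shows that $\sigma=v_1+v_2+v_3$ is a polynomial. Column $j\le3$ shows that $(s+j+1)v_j-\sigma$ is a polynomial, so $v_j$ can have a pole only at $-j-1$. These three points are distinct and $\sigma$ has no poles, so $v$ is polynomial and Lemma~\ref{lem:zeros} applies.

The poles $-1,-2,-3,-4$ have rank-one residues, with sets $S_i$ equal to $\{2,3\}$, $\{1,3\}$, $\{1,2\}$ and $\{1,2,3\}$. No two of these are disjoint, so $\phi=1$ and the minimal order is $3+4-1=6$. With $R^*=-4I$, formula \eqref{eq:gilbert} gives
\[
[A~|~B]=\left[\begin{array}{rrrrrr|r}
-4&1&1&0&2&1&1\\
1&-4&1&3&0&1&1\\
1&1&-4&3&2&0&1\\
1&0&0&-1&0&0&0\\
0&1&0&0&-2&0&0\\
0&0&1&0&0&-3&0
\end{array}\right].
\]
\end{example}

The next two examples explain the wording of Theorem~\ref{thm:main}. Both have $Q=0$, so $vM=[v~~vP]$ and (A.2) holds by Lemma~\ref{lem:zeros}.

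\begin{example}\label{ex:orth}
Let
\[
P=\begin{bmatrix}\frac1{s+1}&\frac1{s+2}\\[2pt] \frac1{s+1}&\frac{-1}{s+2}\end{bmatrix}.
\]
The vectors $E_1=[1~~1]^T$ and $E_2=[1~~{-1}]^T$ satisfy $E_1^TE_2=0$, so Euclidean orthogonality would predict order $2$. But without hidden states $P=(sI-R)^{-1}B_1$ with $R$ constant, and each row of $P$ has at most one pole. In fact $S_1=S_2$, so $\phi=1$ and the minimal order is $3$.
\end{example}

\begin{example}
Let $p=1$ and $P=1/(s^2+1)$. The system $\dot y=z$, $\dot z=-y+u$ is a real consistent realization with one hidden state and $R=-1/s$. For a real constant $R$, the function $V=(s-R)P$ has two poles, so two hidden states are needed. Thus the requirement of real poles for $\mathbb F=\mathbb R$ cannot be dropped from Theorem~\ref{thm:main}(a).
\end{example}

\section{Conclusions}\label{sec:conclusions}

When $[I-Q~~P]$ has simple poles and no zeros, the minimal realization theorem of \cite{YSWG} reduces to a count of the polynomial rows that clear the poles of $(sI-R)[I-Q~~P]$. Each hidden state imposes at most one linear condition on such rows. Replacing each $s-R_{jj}(s)$ by one of its linear factors cannot reduce the dimension of the space they form, and for constant $R$ this dimension is found by interpolation. The absence of zeros is used only in the replacement step. Systems with zeros, which are studied in \cite{YGG}, are not covered by this argument.

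\appendix
\noindent\textbf{Real realizations with nonreal poles:}\\
This supplement is not needed for Theorem~\ref{thm:main}. Call a pole $\lambda_i$ \emph{admissible} if it is real or if $S_i$ has one element. Let $\phi_{\mathbb R}$ be the largest number of admissible poles whose sets $S_i$ are pairwise disjoint.

\begin{proposition}
Let $[Q,P]$ be real, with possibly nonreal poles. Assume (A.1), (A.2), and that every $K_i$ has rank one. Then the least order of a real consistent realization is $p+l-\phi_{\mathbb R}$.
\end{proposition}
\begin{IEEEproof}
Conjugate poles have conjugate residues, and hence the same set $S_i$.

For the lower bound, take a real consistent realization with $h$ hidden states. Choose the zeros $r_j$ in Proposition~\ref{prop:lower} so that $R^*$ cancels as few poles as possible. Suppose that it cancels a nonreal $\lambda_i$ with $|S_i|\ge2$. For one $j\in S_i$, replace $r_j=\lambda_i$ by $\bar\lambda_i$, which is also a zero of the real function $s-R_{jj}(s)$. Now neither $\lambda_i$ nor $\bar\lambda_i$ is cancelled, and no other pole is affected. This contradicts the choice of the $r_j$. So the cancelled poles are admissible. Their sets $S_i$ are pairwise disjoint, and therefore $h\ge\delta(R^*)\ge l-\phi_{\mathbb R}$.

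For the upper bound, let $\Phi$ index $\phi_{\mathbb R}$ admissible poles with pairwise disjoint sets $S_i$, and let $c$ of these poles be nonreal. Fix a real number $a$ that is not a pole of $M$. Define a real proper diagonal matrix $R$ by
\[
s-R_{jj}(s)=\begin{cases}
s-\lambda_i, & j\in S_i,\ i\in\Phi,\ \lambda_i\text{ real},\\
(s-\lambda_i)(s-\bar\lambda_i)/(s-a), & j\in S_i,\ i\in\Phi,\ \lambda_i\text{ nonreal},\\
s, & \text{otherwise}.
\end{cases}
\]
Then $(sI-R)M-[sI~~0]$ is real and proper, and its entries have simple poles. The poles indexed by $\Phi$ have disappeared, as have the conjugates of the $c$ nonreal ones. The other $\lambda_i$ have residues of rank at most one, and the residue at $a$ has at most $c$ nonzero rows. The ranks of the residues thus sum to at most $(l-\phi_{\mathbb R}-c)+c=l-\phi_{\mathbb R}$.

Factor these residues as in Proposition~\ref{prop:upper}, with real factors at real poles and conjugate factors at conjugate poles. This gives \eqref{eq:basic} with at most $l-\phi_{\mathbb R}$ hidden states. Passing to real and imaginary parts in each conjugate pair of hidden states makes the realization real and leaves the right side of \eqref{eq:basic} unchanged.
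\end{IEEEproof}

\end{document}
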